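# Worst-case comparison of load-based formulations for the inventory routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Archetti and Ljubić strengthened the load-based formulation of the Inventory Routing Problem (IRP) with multi-star inequalities, and suggested that bilinear load constraints would be much stronger still. We determine how much each step can raise the lower bound, for costs satisfying the triangle inequality and formulations that include all connectivity cuts. Suppose first that there are at least two vehicles, of capacity $\mathcal Q\ge3$. If no delivery can exceed $\mathcal Q-2$, the worst-case gain of the multi-star inequalities is exactly $\mathcal Q(\mathcal Q+1)/(\mathcal Q^2-\mathcal Q+2)$. If costs are symmetric and no delivery can exceed $\alpha\mathcal Q$, with $\alpha\le1/2$, the worst-case gain of the bilinear constraints is exactly $\max_{0\le p\le\alpha}(1+p)/(1-p+2p^2)$, which is at most $(5+4\sqrt2)/7\approx1.522$. The same factor holds for asymmetric costs when $\alpha\le0.477$. Half a truckload is a sharp threshold. For $\alpha\le1/2$ the gain is at most 3, for any fleet size and also for asymmetric costs. For every $\alpha>1/2$ it is unbounded, and deciding feasibility of the continuous bilinear relaxation is strongly NP-hard.

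**Keywords:** Inventory routing; multi-star inequalities; bilinear constraints; worst-case analysis; splitting-off.

## 1 Introduction

In the Inventory Routing Problem (IRP), a supplier decides when to visit its customers, how much to deliver and how to route its vehicles. Exact methods rely on branch-and-cut (see Archetti et al. (2007), Coelho and Laporte (2014), Avella et al. (2018), Manousakis et al. (2021), Skålnes et al. (2022)) or on branch-and-price (see Desaulniers et al. (2016)). In both cases the quality of the relaxation is decisive.

Archetti and Ljubić (2021) arranged several IRP relaxations in a hierarchy. They showed that the load-based formulation of Archetti et al. (2014) projects onto the fractional capacity cuts. They then tightened the load bounds, using the fact that each visit delivers at least one unit, and obtained the *IRP-multi-star inequalities* by projection. In their experiments this step has little effect: the average improvement over the plain formulation moves from 3.12% to 3.16%. They remarked that much stronger formulations would follow if the unit were replaced by the quantity actually delivered. The resulting constraints are bilinear, and they did not study them.

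For the Capacitated Vehicle Routing Problem (CVRP), quantities are data and the same constraints are linear. They strengthen the flow model of Gavish and Graves (1979) and project onto multi-star inequalities (see Gouveia (1995), Letchford et al. (2002), Letchford and Salazar-González (2006)). These works establish which formulation dominates which, but not by how much. The closest quantitative results we know are of two kinds. Goemans (1995) computed the largest factor by which classes of inequalities improve the subtour bound of the graphical travelling salesman problem, and we adopt his measure of strength. For the symmetric CVRP with an unlimited fleet, tour partitioning bounds the integrality ratio, and hence the gain of any valid inequality, by $7/2$; see Blauth et al. (2023), who improve this slightly. That bound does not tend to one when deliveries are small, and it covers neither a limited fleet nor several periods.

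**Our contribution:** We compute the worst-case gain of both strengthenings. Let

$$\varphi(p)=\frac{1+p}{1-p+2p^2},\qquad \rho(\alpha)=\max_{0\le p\le\alpha}\varphi(p).$$

Throughout, costs satisfy the triangle inequality and $\mathcal Q$ is the vehicle capacity.

- With at least two vehicles and deliveries of at most $\mathcal Q-2$, the worst-case gain of the IRP-multi-star inequalities is exactly $\varphi(1/\mathcal Q)<1+2/\mathcal Q$. The limit $\mathcal Q-2$ cannot be raised (Section 4).
- With at least two vehicles, symmetric costs and deliveries of at most $\alpha\mathcal Q\le\mathcal Q/2$, the worst-case gain of the bilinear constraints is exactly $\rho(\alpha)$. Symmetry is not needed for $\alpha\le(9-4\sqrt2)/7\approx0.4776$. Under the same assumptions, $\rho(\alpha)$ is also the exact gain of all the inequalities that can be derived from the arcs and loads of one customer at a time (Sections 5.1 and 5.2).
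- For $\alpha\le1/2$ the bilinear gain never exceeds 3. For every $\alpha>1/2$ it is unbounded and the relaxation is strongly NP-hard (Section 5.3).

The instances showing that $\varphi(1/\mathcal Q)$ and $\rho(\alpha)$ are tight have a single period. Hence these are also the exact worst-case gains of the corresponding multi-star inequalities for the CVRP, for which we know of no earlier result of this kind.

Section 2 fixes the notation and the formulations. Section 3 contains the construction behind the upper bounds. Sections 4 and 5 treat the two strengthenings, and Section 6 concludes.

## 2 Problem Definition

We use the notation of Archetti and Ljubić (2021). The complete digraph $(N,A)$ consists of the depot $0$ and the customers $N'$. There are $m$ vehicles of capacity $\mathcal Q$, and the periods are $T=\{1,\dots,H\}$. Customer $i$ has demands $r_{it}$, storage capacity $U_i$ and initial inventory $I_{i0}$. The depot produces $r_{0t}$ and starts with $I_{00}$. All these data are nonnegative integers, and $\mathcal Q\ge1$. Holding costs $h_i$ and arc costs $c_{ij}$ are nonnegative, and $c$ satisfies the triangle inequality.

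Deliveries are limited by $C_i^t=\min\{U_i,\mathcal Q,\sum_{t'\ge t}r_{it'}\}$. We call an instance *$\alpha$-bounded* if $C_i^t\le\alpha\mathcal Q$ for all $i$ and $t$.

The sets of arcs entering, leaving and inside $S$ are $\delta^-(S)$, $\delta^+(S)$ and $A(S)$. The arcs from $S$ to $S'$ form $(S:S')$. A vector applied to a set denotes a sum, and $c(X)=\sum c_{ij}X_{ij}$.

The variables are inventories $I$, quantities $Q$, visits $Z$, arc variables $X$ and loads $\ell$. All relaxations share the following part, imposed for every $t\in T$:

$$
\begin{aligned}
\min\ &\textstyle\sum_{t\in T}\big(\sum_{i\in N}h_iI_{it}+c(X^t)\big)\\
&I_{0t}=I_{0,t-1}+r_{0t}-Q^t(N')\ge0 &&&&\text{(1a)}\\
&I_{it}=I_{i,t-1}-r_{it}+Q_i^t\ge0,\quad Q_i^t\le U_i-I_{i,t-1} && i\in N' &&\text{(1b)}\\
&Z_i^t\le Q_i^t\le C_i^tZ_i^t,\quad 0\le Z_i^t\le1 && i\in N' &&\text{(1c)}\\
&X^t(\delta^-(i))=X^t(\delta^+(i))=Z_i^t && i\in N' &&\text{(1d)}\\
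&X^t(\delta^+(0))\le m,\quad X^t\ge0 &&&&\text{(1e)}\\
&X^t(\delta^-(S))\ge Z_i^t && i\in S\subseteq N' &&\text{(1f)}\\
&\ell^t(\delta^-(i))-\ell^t(\delta^+(i))=Q_i^t && i\in N' &&\text{(1g)}
\end{aligned}
$$

They differ in the bounds on the loads:

$$0\le\ell^t_{ij}\le\mathcal QX^t_{ij}\qquad(i,j)\in A,\tag{2}$$

$$X^t_{ij}\le\ell^t_{ij}\le(\mathcal Q-1)X^t_{ij},\quad X^t_{0j}\le\ell^t_{0j}\le\mathcal QX^t_{0j},\quad\ell^t_{j0}=0\qquad i,j\in N',\tag{3}$$

$$Q^t_jX^t_{ij}\le\ell^t_{ij}\le(\mathcal Q-Q^t_i)X^t_{ij}\qquad i,j\in N'.\tag{4}$$

| Formulation | Constraints | Type | Value |
|---|---|---|---|
| LOAD+G | (1), (2) | linear; yields the fractional capacity cuts | $z_L$ |
| SLOAD+G | (1), (3) | linear; yields the IRP-multi-star inequalities | $z_S$ |
| BLOAD+G | (1), (3), (4) | bilinear | $z_B$ |

Table 1: The three continuous relaxations.

Here $z_B$ is the global minimum, and an infeasible relaxation has value $+\infty$. Clearly $z_L\le z_S\le z_B$. The inequality $Z_i^t\le Q_i^t$ belongs to all three relaxations, so the ratios measure the effect of the load bounds alone.

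The proofs of our upper bounds change only $X$ and $\ell$. These bounds therefore remain true if the same constraints on $(I,Q,Z)$, such as visit or lot-sizing inequalities, are added to both relaxations being compared.

## 3 Repairing the Routes of One Period

In this section we fix a period, drop its index, and measure quantities in truckloads: $d_j=Q_j/\mathcal Q$. A *circulation* is a nonnegative arc vector whose inflow equals its outflow at each vertex. This common value is the *degree* of the vertex.

A *$Z$-routing* is a vector $X$ satisfying (1d)–(1f). It *carries* $d$ if some $f$ with $0\le f\le X$ has net inflow $d_j$ at each customer $j$. By the max-flow min-cut theorem, this is equivalent to the fractional capacity cuts $X(\delta^-(S))\ge d(S)$ for $S\subseteq N'$.

Given *margins* $a_j\in[0,1/2]$ for the customers, with $a_0=0$, an *$a$-load* of $X$ is a vector $\ell$ with net inflow $d_j$ at each customer $j$ and

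$$a_jX_{ij}\le\ell_{ij}\le(1-a_i)X_{ij},\qquad\ell_{j0}=0\qquad i\in N,\ j\in N'.$$

We shall use the radial bound of Haimovich and Rinnooy Kan (1985) in the following form. If $F\ge0$ has net inflow $b_j\ge0$ at every customer $j$, then it decomposes into cycles and paths from the depot, so

$$c(F)\ge\sum_{j\in N'}b_jc_{0j}.\tag{5}$$

The analogous bound, with $c_{j0}$, holds for net outflows.

### 3.1 Loads from Two Flows

As in two-commodity formulations (see Baldacci et al. (2004)), we follow the goods and the empty space separately.

**Lemma 1** *Let $X$ be a $Z$-routing, and let the margins satisfy $a_jZ_j\le d_j$. Suppose that $f\ge0$ has net inflow $d_j$ and $g\ge0$ has net outflow $d_j$ at each customer $j$, and that*

$$f_{ij}\le(1-2a_i)X_{ij}\quad(j\in N'),\qquad g_{ij}\le(1-2a_j)X_{ij}\quad(i\in N').$$

*Then $X$ has an $a$-load.*

**Proof** Let $\underline\kappa\le\overline\kappa$ be the bounds in the definition of an $a$-load. By the theorem of Hoffman (1960), an $a$-load exists if and only if, for every $S\subseteq N'$,

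$$\overline\kappa(\delta^-(S))-\underline\kappa(\delta^+(S))\ge d(S)\quad\text{and}\quad\overline\kappa(\delta^+(S))-\underline\kappa(\delta^-(S))\ge-d(S).$$

The second inequality holds because $\underline\kappa(\delta^-(S))\le\sum_{j\in S}a_jZ_j\le d(S)$. Since $X(\delta^-(S))=X(\delta^+(S))$, the left-hand side of the first equals

$$\tfrac12\sum_{(i,j)\in\delta^-(S)}(1-2a_i)X_{ij}+\tfrac12\sum_{(i,j)\in\delta^+(S)}(1-2a_j)X_{ij}.$$

This is at least $\frac12f(\delta^-(S))+\frac12g(\delta^+(S))\ge d(S)$. ■

### 3.2 Splitting Off a Vertex

Let $\lambda_Y(i,k)$ be the maximum flow from $i$ to $k$ under capacities $Y$. The next lemma is the splitting-off theorem for Eulerian digraphs of Frank (1989) and Jackson (1988).

**Lemma 2** *Let $Y$ be a circulation on $V\cup\{v\}$. There is a matrix $M\ge0$ on $V\times V$, with row sums $Y_{iv}$ and column sums $Y_{vk}$, such that the circulation $Y'_{ik}=Y_{ik}+M_{ik}$ $(i\ne k)$ on $V$ satisfies $\lambda_{Y'}(i,k)=\lambda_Y(i,k)$ for all distinct $i,k\in V$.*

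The published statement covers integer $Y$, and hence rational $Y$. The real case follows by taking limits: rational circulations are dense, the matrices $M$ stay bounded, and $\lambda$ is continuous.

Splitting off increases no degree and, by the triangle inequality, does not increase the cost. We apply it to an auxiliary vertex $v$ located at the depot, so that $c_{vi}=c_{0i}$, $c_{iv}=c_{i0}$ and $c_{0v}=c_{v0}=0$.

**Corollary 1** *Let $Y$ be a circulation on $N\cup\{v\}$ with degree $Z_i$ at each customer $i$ and degree at most $m$ at the depot. Suppose that $Y(\delta^-(S))\ge Z_i$ for every $S\subseteq N'\cup\{v\}$ and every customer $i\in S$. Then there is a $Z$-routing $X'$ with $c(X')\le c(Y)$ and $X'_{ij}\ge Y_{ij}$ for all $(i,j)\in A$.*

**Proof** Split off $v$. The result has $\lambda(0,i)\ge Z_i$ for each customer $i$. This gives (1f) and shows that the degree of $i$ is still $Z_i$. ■

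### 3.3 The Main Construction

We add a fraction $\nu$ of $X$ to itself, which creates room for the margins. To restore the customer degrees, part of the traffic passing through each customer is rerouted directly from or to the depot. To restore the fleet size, the added copy is attached to $v$ and then split off.

**Theorem 1** *Let $m\ge2$ and $0<\nu<1$, and let $X$ be a $Z$-routing that carries $d$. Put $Z'_j=\max\{Z_j,\,d_j+\nu Z_j\}$ and assume that $Z'_j\le1$. Let the margins satisfy $a_jZ'_j\le d_j$ and $\varphi(a_j)\le1+\nu$. Then there is a $Z'$-routing $X'$ that has an $a$-load and satisfies $c(X')\le(1+\nu)c(X)$.*

**Proof** Let $0\le f\le X$ have net inflow $d_j$ at each customer. Then $g=X-f$ has net outflow $d_j$, and

$$f(\delta^+(j))+g(\delta^-(j))=Z_j-d_j.\tag{6}$$

Put $\mu_0=1$. For a customer $j$ put $\mu_j=\min\{1,\nu Z_j/(Z_j-d_j)\}$, with $\mu_j=1$ if $Z_j=d_j$. In all cases $\nu\le\mu_j\le1$, and for customers

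$$(\mu_j-\nu)(Z_j-d_j)\le\nu d_j.\tag{7}$$

The proof has four steps.

*Step 1: rerouting.* Let $F_{ij}=\mu_if_{ij}$, and let $b_j$ be the net inflow of $F$ at customer $j$. By (6) and (7),

$$b_j\ge\nu\big(f(\delta^+(j))+d_j\big)-\mu_jf(\delta^+(j))\ge\nu d_j-(\mu_j-\nu)(Z_j-d_j)\ge0.$$

Replace the part $F$ of $f$ by direct arcs:

$$f'_{ij}=(1-\mu_i)f_{ij}\quad(i\in N'),\qquad f'_{0j}=b_j.$$

Then $f'$ has net inflow $d_j$ at each customer, and $c(f')\le c(f)$ by (5).

Apply the same argument with all arcs reversed. The vector $(\mu_jg_{ij})$ has net outflow $b'_i\ge0$ at each customer $i$, and we set

$$g'_{ij}=(1-\mu_j)g_{ij}\quad(j\in N'),\qquad g'_{i0}=b'_i.$$

Then $g'$ has net outflow $d_j$ at each customer, and $c(g')\le c(g)$.

Hence $L=f'+g'$ is a circulation with $c(L)\le c(X)$. The construction does not depend on $c$, so this inequality holds for all nonnegative costs satisfying the triangle inequality. The indicator vector of $\delta^-(W)$ is such a cost. Therefore

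$$L(\delta^-(W))\le X(\delta^-(W))\qquad W\subseteq N'.\tag{8}$$

In particular, the depot degree $\Lambda$ of $L$ is at most that of $X$, and so $\Lambda\le m$.

*Step 2: degrees and cuts of $L$.* By (6), the degree of customer $j$ in $L$ is

$$D_j=d_j+(1-\mu_j)(Z_j-d_j)=\max\{d_j,(1-\nu)Z_j\}.$$

Thus $D_j+\nu Z_j=Z'_j$. On arcs between customers we have $L_{ij}\le(1-\nu)X_{ij}$. For $i\in S\subseteq N'$, constraints (1d) and (1f) give $X(A(S))\le Z(S\setminus\{i\})$. It follows that

$$L(\delta^-(S))=D(S)-L(A(S))\ge D(S)-(1-\nu)Z(S\setminus\{i\})\ge D_i.\tag{9}$$

*Step 3: the added copy.* Let $Y$ be the sum of three circulations on $N\cup\{v\}$:

- the circulation $L$;
- the circulation $\nu X$, with the depot replaced by $v$;
- the cycle $(0,v,0)$ with weight $m-\Lambda$.

Then $Y$ has customer degrees $Z'$, depot degree $m$, and cost at most $(1+\nu)c(X)$.

We check the cut condition of Corollary 1. Let $i\in S\subseteq N'$. By (9) and (1f), $Y(\delta^-(S))\ge D_i+\nu Z_i=Z'_i$. With $W=N'\setminus S$, we also have

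$$Y(\delta^-(S\cup\{v\}))=L(\delta^-(S))+\nu X(\delta^+(W))+m-\Lambda.$$

If $X(\delta^+(W))\ge Z_i$, this is at least $Z'_i$ by (9). Otherwise $X(\delta^-(W))<1$, and (8) gives $L(0:W)<1$. Then $L(\delta^-(S))\ge L(0:S)>\Lambda-1$, so the cut exceeds $m-1\ge1\ge Z'_i$.

Corollary 1 now gives a $Z'$-routing $X'$ of cost at most $(1+\nu)c(X)$. It satisfies $X'\ge L$ on all arcs, and $X'\ge L+\nu X$ on arcs between customers.

*Step 4: the loads.* We claim that every customer $i$ satisfies

$$1-\mu_i\le(1-2a_i)(1-\mu_i+\nu).\tag{10}$$

This is clear if $\mu_i=1$. Otherwise $d_i\ge a_iZ_i$ gives $\mu_i\ge\nu/(1-a_i)$. Inequality (10) can be written as $2a_i(1-\mu_i)\le(1-2a_i)\nu$, so it suffices that

$$2a_i(1-a_i)\le\nu(1-a_i+2a_i^2).$$

This is the assumption $\varphi(a_i)\le1+\nu$.

For customers $i$ and $j$ we have $X'_{ij}\ge(1-\mu_i+\nu)f_{ij}$, so (10) gives $f'_{ij}\le(1-2a_i)X'_{ij}$. In the same way $g'_{ij}\le(1-2a_j)X'_{ij}$. Finally, $f'_{0j}\le X'_{0j}$ and $g'_{i0}\le X'_{i0}$. Lemma 1 applied to $X'$, $f'$ and $g'$ completes the proof. ■

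### 3.4 Symmetric Costs

Theorem 1 raises the degree of a customer with $d_j>(1-\nu)Z_j$. With symmetric costs we can lower that degree beforehand. The following lemma extends the parsimonious property of Goemans and Bertsimas (1993) to connectivity and capacity cuts together. Its proof is in the Appendix.

**Lemma 3** *Let $c$ be symmetric and let $X$ be a $Z$-routing that carries $d$. Let $j\in N'$ and $d_j\le z\le Z_j$, and obtain $\tilde Z$ from $Z$ by replacing $Z_j$ with $z$. Then some $\tilde Z$-routing carries $d$ and costs at most $c(X)$.*

## 4 Strength of the IRP-Multi-Star Inequalities

One family of instances shows that both of our exact factors are tight. For integers $s\ge1$ and $\mathcal Q\ge2s$, the instance $\mathcal I(s,\mathcal Q)$ has $H=1$, $m=3$, no holding costs and ample depot stock. Customers start empty, and their storage capacity equals their demand.

There is a set $N_1$ of four customers with demand $s$, and a set $N_2$ of $2(\mathcal Q-s)$ customers with demand 1. The costs are symmetric. For distinct $i,i'\in N_1$ and distinct $j,j'\in N_2$,

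$$c_{0i}=s,\qquad c_{ii'}=2s,\qquad c_{ij}=\mathcal Q-s,\qquad c_{0j}=\mathcal Q,\qquad c_{jj'}=0.$$

They satisfy the triangle inequality because $2s\le\mathcal Q$. The instance is feasible: put two customers of $N_1$ on each of two vehicles, and fill the remaining space of the fleet with $N_2$.

**Lemma 4** *Let $p=s/\mathcal Q$. In $\mathcal I(s,\mathcal Q)$ we have $z_L\le4\mathcal Q(1-p+2p^2)$ and $z_B\ge4\mathcal Q(1+p)$. If $s=1$, the latter bound also holds for $z_S$.*

**Proof** All quantities equal the demands, and all $Z_i$ equal 1. Let $n_2=|N_2|$.

- *The bound on $z_L$.* Set
$$X_{0i}=X_{i0}=\frac{1+p}2,\qquad X_{ij}=X_{ji}=\frac1{4\mathcal Q},\qquad X_{jj'}=\frac{1-1/\mathcal Q}{n_2-1},$$
and set all other arc variables to zero. Every customer has degree 1, and the depot has degree $2(1+p)\le3$. Let $\ell=\mathcal QX$ on $(0:N_1)$ and $(N_1:N_2)$, and $\ell=0$ elsewhere. This delivers the demands.

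  To check (1f), let $S$ contain $k$ customers of $N_1$ and $\beta$ customers of $N_2$. If $k\ge2$, the depot arcs alone contribute at least 1. If $k=1$, the cut is at least $(1+p)/2+n_2/(4\mathcal Q)=1$. If $k=0$, the cut equals $\beta/\mathcal Q+\beta(n_2-\beta)X_{jj'}$. This is concave in $\beta$, equals 1 at $\beta=1$, and equals $2(1-p)\ge1$ at $\beta=n_2$.

  The cost is $4(1+p)s+4(1-p)(\mathcal Q-s)=4\mathcal Q(1-p+2p^2)$.

- *The bound on $z_B$.* For a feasible point, let $y=X(0:N_2)+X(N_2:0)$ and $w=X(N_1:N_2)+X(N_2:N_1)$. Then $X(\delta^-(N_2))=(y+w)/2$. By (4), we have $\ell\le(\mathcal Q-s)X$ on $(N_1:N_2)$ and $\ell\ge sX$ on $(N_2:N_1)$. For $s=1$ these bounds are part of (3). Summing (1g) over $N_2$ gives
$$2(\mathcal Q-s)\le\mathcal Q\,\frac{y+w}2-sw.$$
Charge each arc $s$ for each of its ends in $N_1$. These charges total $8s$, so
$$c(X)=8s+\mathcal Qy+(\mathcal Q-2s)w\ge8s+4(\mathcal Q-s)=4\mathcal Q(1+p).\qquad■$$

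**Theorem 2** *Let $m\ge2$, $\mathcal Q\ge3$ and $C_i^t\le\mathcal Q-2$ for all $i$ and $t$. Then*

$$z_S\le\varphi(1/\mathcal Q)\,z_L=\frac{\mathcal Q(\mathcal Q+1)}{\mathcal Q^2-\mathcal Q+2}\,z_L.$$

*For every $\mathcal Q\ge3$, equality holds in $\mathcal I(1,\mathcal Q)$.*

**Proof** Take an optimal solution of LOAD+G. In each period, apply Theorem 1 with $a_j=1/\mathcal Q$ and

$$\nu=\varphi(1/\mathcal Q)-1=\frac{2(\mathcal Q-1)}{\mathcal Q^2-\mathcal Q+2}<\frac2{\mathcal Q}.$$

By (1c), $a_jZ_j\le d_j\le(1-2/\mathcal Q)Z_j$. Hence $Z'=Z$ and the assumptions hold. An $a$-load multiplied by $\mathcal Q$ satisfies (1g) and (3). The holding cost is nonnegative and unchanged, so the inequality follows. Lemma 4 gives the equality. ■

For $\mathcal Q=100$, the multi-star inequalities thus add less than 2% to the bound of any such instance, whatever the number of customers and periods.

The limit $\mathcal Q-2$ cannot be raised. Take one period, two vehicles, and the shortest-path costs of the undirected cycle $(0,1,2,3,0)$ with unit edges. Let the demands of customers 1, 2 and 3 be $1$, $\mathcal Q-1$ and $1$, with the other data as in $\mathcal I(s,\mathcal Q)$.

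Give weight $1-1/\mathcal Q$ to the tour $(0,1,2,3,0)$, and weight $1/\mathcal Q$ to the pair of routes $(0,1,2,0)$ and $(0,3,0)$. This satisfies all connectivity and fractional capacity cuts, so $z_L\le4+2/\mathcal Q$. Under (3), constraint (1g) at customer 2 forces $X(N':2)+X(2:N')\le1$, and hence $X_{02}+X_{20}\ge1$. These two arcs cost at least 2 in total, and the arcs at customers 1 and 3 cost 4. So $z_S\ge6$, and the gain no longer tends to one as $\mathcal Q$ grows.

## 5 Strength of the Bilinear Load Constraints

### 5.1 Deliveries of at Most Half a Truckload

The derivative of $\varphi$ has the sign of $1-2p-p^2$. Hence

$$\rho(\alpha)=\begin{cases}\varphi(\alpha)&\text{if }\alpha\le\sqrt2-1,\\ (5+4\sqrt2)/7&\text{if }\alpha\ge\sqrt2-1.\end{cases}$$

Let $\alpha_0=2-\rho(1/2)=(9-4\sqrt2)/7$.

We shall satisfy constraints that are stronger than (4). Let $P_j^t=Q_j^t/Z_j^t$ be the average delivery per visit, with $P_j^t=0$ if $j=0$ or $Z_j^t=0$. Consider

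$$P_j^tX^t_{ij}\le\ell^t_{ij}\le(\mathcal Q-P_i^t)X^t_{ij},\qquad\ell^t_{j0}=0\qquad i\in N,\ j\in N'.\tag{11}$$

Whenever $Z_j^t>0$, constraint (1c) gives $P_j^t\ge\max\{1,Q_j^t\}$. So (11) implies both (3) and (4).

**Theorem 3** *Let $0<\alpha\le1/2$.*

1. *In every $\alpha$-bounded instance with $m\ge2$, we have $z_B\le\rho(\alpha)z_L$, provided that $c$ is symmetric or $\alpha\le\alpha_0$.*
2. *Over $\alpha$-bounded instances with $m\ge2$, symmetric costs and $0<z_L<\infty$, the suprema of $z_B/z_L$ and of $z_B/z_S$ both equal $\rho(\alpha)$.*

**Proof** For part 1, take a solution of LOAD+G and fix a period. Put $\nu=\rho(\alpha)-1$ and $a_j=P_j/\mathcal Q\le\alpha$. Then $a_jZ_j=d_j$ and $\varphi(a_j)\le1+\nu$.

If $\alpha\le\alpha_0$, then $d_j\le\alpha_0Z_j\le(1-\nu)Z_j$, so Theorem 1 applies with $Z'=Z$.

If $c$ is symmetric, consider in turn each customer with $d_j>(1-\nu)Z_j$, and let $z_j=(Z_j-d_j)/\nu$. Then $z_j<Z_j$, and $z_j\ge Z_j-d_j\ge d_j$ because $\alpha\le1/2$. Use Lemma 3 to lower the degree of $j$ to $z_j$. Now apply Theorem 1. It returns degree $\max\{z_j,d_j+\nu z_j\}=Z_j$ at these customers, and degree $Z_j$ at all others.

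In both cases we obtain a $Z$-routing with an $a$-load, at a cost of at most $\rho(\alpha)c(X)$. After multiplication by $\mathcal Q$, the load satisfies (1g) and (11). Doing this in every period proves part 1.

For part 2, the upper bounds follow from part 1 and $z_L\le z_S$. Let $\mathcal Q\to\infty$, with $s=\lfloor\mathcal Q\min\{\alpha,\sqrt2-1\}\rfloor$. The instance $\mathcal I(s,\mathcal Q)$ is $\alpha$-bounded. Lemma 4 and Theorem 2 give

$$\frac{z_B}{z_L}\ge\frac{z_B}{z_S}\ge\frac{\varphi(s/\mathcal Q)}{\varphi(1/\mathcal Q)}\longrightarrow\rho(\alpha).\qquad■$$

**Remark 1** Theorem 2, and the case $\alpha\le\alpha_0$ of Theorem 3(1), remain true if the connectivity cuts (1f) are removed from both relaxations. These cuts were used only to eliminate $v$ in Step 3. Without them, any matrix $M\ge0$ with the row and column sums of Lemma 2 will do, provided that $M_{ii}=0$ for all customers. This transportation problem is feasible if $Y_{iv}+Y_{vi}$ is at most the degree of $v$ for each customer $i$. That degree is $\nu X(\delta^+(0))+m-\Lambda\ge\nu m\ge2\nu$, whereas $Y_{iv}+Y_{vi}\le2\nu$.

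### 5.2 Single-Customer Inequalities

In practice one would linearize (4), using bounds on $Q_j^t$ that come from the inventory of customer $j$. We now bound the effect of all such single-customer reasoning at once.

Let $\mathcal S_j$ be the set of plans $(I_{jt},Q_j^t,Z_j^t)_{t\in T}$ that satisfy (1b) and (1c) with binary visits. Its convex hull underlies the customer schedules of Skålnes et al. (2022). Let $\mathcal S_j^+$ consist of these plans extended by binary $X^t$ and by loads $\ell^t$ on the arcs incident to $j$, subject to (2) and to (1d) and (1g) at $j$.

Let $z_C$ be the value of LOAD+G after adding all valid inequalities for every $\mathcal S_j$. Define $z_C^+$ in the same way from the sets $\mathcal S_j^+$.

**Theorem 4** *Under the assumptions of Theorem 3(1), $z_C^+\le\rho(\alpha)z_C$. The factor is best possible.*

**Proof** Apply the construction of Theorem 3 to a solution of value $z_C$. We obtain a point satisfying (11), with the same $(I,Q,Z)$. Fix a customer $j$. Its part of $(I,Q,Z)$ is the expectation of a random plan in $\mathcal S_j$. We extend this plan to a random element of $\mathcal S_j^+$ with the required expectation.

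Consider a period with $Z_j>0$. By (11) there are numbers $\beta_i,\gamma_k\in[0,1]$ such that

$$\ell_{ij}=X_{ij}\big(\beta_i\mathcal Q+(1-\beta_i)P_j\big),\qquad\ell_{jk}=X_{jk}\gamma_k(\mathcal Q-P_j).$$

By (1g), $\sum_i\beta_iX_{ij}=\sum_k\gamma_kX_{jk}$. Write this common value as $\theta Z_j$. Suppose that the plan visits $j$ in this period and delivers $q$. Independently of the plan, proceed as follows.

- With probability $\theta$, choose the entering and leaving arcs with probabilities proportional to $\beta_iX_{ij}$ and $\gamma_kX_{jk}$. Give them the loads $\mathcal Q$ and $\mathcal Q-q$.
- Otherwise, choose them with probabilities proportional to $(1-\beta_i)X_{ij}$ and $(1-\gamma_k)X_{jk}$. Give them the loads $q$ and $0$.

A visit has probability $Z_j$, and the mean of $q$ given a visit is $P_j$. So the expected arc variables and loads are $X$ and $\ell$, which proves the inequality.

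In $\mathcal I(s,\mathcal Q)$ each $\mathcal S_j$ is a single point, so $z_C=z_L$. The load bounds used in Lemma 4 are valid for the sets $\mathcal S_j^+$. Hence $z_C^+/z_C\ge\varphi(s/\mathcal Q)$, and the factor is best possible. ■

### 5.3 The Threshold at Half a Truckload

Theorem 3 leaves out the single-vehicle case, and asymmetric costs with $\alpha_0<\alpha\le1/2$. A cruder construction covers both.

**Theorem 5** *In every $1/2$-bounded instance, $z_B\le3z_L$. In particular, BLOAD+G is feasible if and only if LOAD+G is.*

**Proof** Fix a period of a solution of LOAD+G. We have $2d_i\le Z_i$ and $d(N')\le m$.

Starting from $X$, treat each customer $i$ with $Z_i>0$ in turn. Split off $i$ by Lemma 2, and take the convex combination of the split and unsplit circulations, with weight $2d_i/Z_i$ on the split one. Splitting off $i$ preserves $\lambda(0,k)$, and hence the degree, of every other customer $k$. Moreover, $\lambda$ is concave. So we end with a circulation $\hat X$ of cost at most $c(X)$, in which each customer $i$ has degree and connectivity $Z_i-2d_i$.

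Let $Y$ be the sum of the following circulations:

- $\hat X$, with the depot replaced by $v$;
- the cycles $(0,i,0)$ and $(v,i,v)$, each with weight $d_i$, for all $i\in N'$;
- the cycle $(0,v,0)$ with weight $m-d(N')$.

Then $Y$ has customer degrees $Z$ and depot degree $m$. For $i\in S\subseteq N'$ we have $Y(\delta^-(S))\ge Z_i$ and

$$Y(\delta^-(S\cup\{v\}))\ge d(S)+d(N'\setminus S)+m-d(N')=m\ge Z_i.$$

Corollary 1 gives a $Z$-routing $X'$ with $X'_{0i},X'_{i0}\ge d_i$. Apply Lemma 1 with $a_j=P_j/\mathcal Q$ and the direct flows $f_{0i}=g_{i0}=d_i$. This gives loads satisfying (11).

Finally, applying (5) to the goods and to the empty space in $X$ gives $\sum_id_i(c_{0i}+c_{i0})\le c(X)$. Hence $c(X')\le3c(X)$. ■

Above half a truckload, (4) can forbid an arc altogether, because $X_{ij}>0$ implies $Q_i+Q_j\le\mathcal Q$. This changes both the strength and the complexity of the relaxation.

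**Theorem 6** *Fix $\alpha>1/2$, and consider $\alpha$-bounded instances with $H=2$ and symmetric costs.*

1. *The ratio $z_B/z_S$ is unbounded over feasible IRP instances, even for $m=2$.*
2. *Deciding whether BLOAD+G is feasible is strongly NP-hard, when $m$ is part of the input.*

**Proof** Part 2 is proved in the Appendix. For part 1, choose integers $s$ and $\mathcal Q$ with $\mathcal Q/2<s\le\min\{\alpha,2/3\}\mathcal Q$. Take three customers with $I_{i0}=r_{i1}=0$, $r_{i2}=U_i=s$ and $h_i=h$. All arcs cost 1, and the depot has ample stock and no holding cost. The IRP is feasible, since one customer can be served in period 1 and the other two in period 2.

SLOAD+G can serve everybody in period 2. Take $X_{0i}=X_{i0}=2/3$ and $\ell_{0i}=s$, and take $X_{ij}=\ell_{ij}=1/6$ between customers. Hence $z_S\le5$.

In BLOAD+G, suppose that every customer receives less than $s-\mathcal Q/2$ in period 1. Then $Q_i^2>\mathcal Q/2$ for all $i$, so no arc between customers is used in period 2. Also $Z_i^2\ge Q_i^2/s>3/4$. The depot degree then exceeds 2, a contradiction. So some customer holds at least $s-\mathcal Q/2\ge1/2$ after period 1, and $z_B\ge h/2$. Now let $h\to\infty$. ■

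## 6 Conclusions

We have measured how far the load-based formulation of the IRP can be improved through its load bounds. With at least two vehicles and deliveries of at most $\mathcal Q-2$, the multi-star inequalities gain a factor below $1+2/\mathcal Q$. With at least two vehicles, symmetric costs and deliveries of at most $\alpha\mathcal Q\le\mathcal Q/2$, the bilinear constraints gain at most $\rho(\alpha)$, which is $1+2\alpha+O(\alpha^2)$. So does the strongest single-customer strengthening of the loads. A larger worst-case gain in this range requires inequalities that involve several customers, such as those of Avella et al. (2018). Once deliveries may exceed half a truckload, the bilinear relaxation can be arbitrarily stronger, but it becomes NP-hard.

Two exact values remain open. For a single vehicle and $\alpha\le1/2$ we have only the upper bound 3. For asymmetric costs, $m\ge2$ and $\alpha_0<\alpha\le1/2$, we know only that the worst-case gain lies between $(5+4\sqrt2)/7$ and 3.

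## 7 Appendix

**Proof of Lemma 3.** Averaging $X$ with its reverse preserves degrees, cuts and cost. Consider all symmetric routings that carry $d$, cost at most $c(X)$, have degree $Z_i$ at the customers $i\ne j$, and have some degree $\zeta\in[z,Z_j]$ at $j$. They form a nonempty compact set. Redefine $X$ as one of them with minimum $\zeta$, and suppose that $\zeta>z$. Write $\kappa(S)=X(\delta^-(S))$, and call $u$ a *neighbour* if $X_{uj}>0$.

If the depot is the only neighbour, then $\kappa(S)=\zeta+\kappa(S\setminus\{j\})$ for all $S\subseteq N'$ containing $j$. We can then decrease $X_{0j}$ and $X_{j0}$ slightly, a contradiction. So assume otherwise.

To *split* two distinct neighbours $u$ and $w$, subtract a small $\varepsilon>0$ from $X_{uj},X_{ju},X_{wj},X_{jw}$ and add it to $X_{uw},X_{wu}$. This lowers $\zeta$ by $2\varepsilon$, keeps all other degrees, and does not raise the cost. A cut changes only if it separates $j$ from both $u$ and $w$, and then it falls by $2\varepsilon$. The connectivity cuts of $j$ itself therefore remain valid. It suffices to find a pair whose splitting affects no other tight cut.

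*Connectivity cuts.* For $S\subseteq V=N\setminus\{j\}$, let $R(S)$ be the largest $Z_i$ among the customers $i\ne j$ that $S$ separates from the depot, or 0 if there is none. The remaining connectivity cuts are equivalent to $\kappa(S)\ge R(S)$ for all $S\subseteq V$. Call $S$ *tight* if equality holds. The function $R$ is skew-supermodular (Frank (1992)): for all $S,S'\subseteq V$,

$$R(S)+R(S')\le\max\{R(S\cap S')+R(S\cup S'),\ R(S\setminus S')+R(S'\setminus S)\}.$$

Let $S$ and $S'$ be tight sets containing a neighbour $u$. The cut function satisfies

$$\kappa(S)+\kappa(S')\ge\kappa(S\setminus S')+\kappa(S'\setminus S)+2X_{uj},$$

so $R(S)+R(S')$ exceeds the second term of the maximum. The first term therefore applies, and submodularity of $\kappa$ shows that $S\cup S'$ is tight.

Let $W_u$ be the largest tight set containing $u$, or $\{u\}$ if there is none. The latter can happen only for $u=0$, since every customer in $V$ forms a tight singleton. If $W_u$ is tight, then

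$$\kappa(W_u)=R(V\setminus W_u)\le\kappa(V\setminus W_u)=\kappa(W_u)+\zeta-2X(W_u:j),$$

and so $X(W_u:j)\le\zeta/2$. Splitting $u$ with any neighbour $w\notin W_u$ preserves all connectivity cuts.

*Capacity cuts.* Let $0\le f\le X$ have net inflow $d_i$ at each customer $i$. Call a neighbour $u$ *incoming* if $f_{uj}-f_{ju}=X_{uj}$, *outgoing* if $f_{uj}-f_{ju}=-X_{uj}$, and *free* otherwise. If $S\subseteq N'$ and $\kappa(S)=d(S)$, then $f=X$ on $\delta^-(S)$ and $f=0$ on $\delta^+(S)$. Such a set can thus separate $j$ from both $u$ and $w$ only if they are both incoming or both outgoing.

We distinguish two cases.

1. Some neighbour $u$ is free. There is a neighbour $w\notin W_u$, because either $X(W_u:j)\le\zeta/2$, or $W_u=\{0\}$ and the depot is not the only neighbour.
2. No neighbour is free. The incoming neighbours then have total weight $(\zeta+d_j)/2$, and the outgoing ones have total weight $(\zeta-d_j)/2>0$. Choose an outgoing $u$. The incoming neighbours in $W_u$ weigh less than $\zeta/2$, so some incoming $w$ lies outside $W_u$.

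In both cases, splitting $u$ and $w$ contradicts the minimality of $\zeta$. ■

**Proof of Theorem 6(2).** We reduce from Numerical Matching with Target Sums, which is strongly NP-complete (Garey and Johnson (1979), problem SP17). Its input consists of positive integers $x_i,y_i,w_i$ $(i=1,\dots,k)$ with $\sum w_i=\sum x_i+\sum y_i$. The question is whether there are permutations $\pi$ and $\tau$ with $x_{\pi(j)}+y_{\tau(j)}=w_j$ for all $j$. By adding a constant to all $x_i$ and $w_i$, we may assume that $x_i\ge y_i$.

Let $M$ be the largest of these numbers. Let $B$ be the smallest integer with $B>6Mk$ and $B+M\le2\alpha B$. Set $\mathcal Q=2B$ and $m=k$. All arcs cost 1, and the depot has ample stock. There are $2k$ customers, all initially empty:

| Customer | Demand in period 1 | Demand in period 2 | Storage |
|---|---|---|---|
| $u_i$ | $B+x_i$ | $B+y_i$ | $B+x_i$ |
| $u'_j$ | $B-M$ | $B+M-w_j$ | $B+M$ |

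The instance is $\alpha$-bounded, and its total demand is $2m\mathcal Q$.

Suppose that $\pi$ and $\tau$ exist. Let vehicle $j$ visit $u_{\pi(j)}$ and $u'_j$ in period 1, and $u_{\tau(j)}$ and $u'_j$ in period 2. It delivers the current demand to the first customer and the rest of a full load to $u'_j$. This is a feasible IRP solution, and it satisfies BLOAD+G.

Conversely, take a feasible point of BLOAD+G. At most $m\mathcal Q$ can be delivered per period. So each customer receives exactly its total demand, and $\ell^t_{0i}=\mathcal QX^t_{0i}$ throughout. Each $u_i$ receives exactly its current demand, which equals $C^t_{u_i}$, and so it has $Z^t_{u_i}=1$. All quantities lie in $[B-2M,B+M]$.

Fix a period, and let $\sigma_i=X(i:N')+X(N':i)$. For $u=u_i$, constraints (3) and (4) give

$$\ell(\delta^-(u))\ge\mathcal QX_{0u}+Q_u(1-X_{0u}),\qquad\ell(\delta^+(u))\le(\mathcal Q-Q_u)(1-X_{u0}).$$

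With (1g), this yields $X_{0u}+X_{u0}\le1$. Hence $\sigma_u\ge1$.

On arcs between customers, (4) gives $|\ell-BX|\le2MX$. For $u'=u'_j$, writing (1g) in terms of $\ell-BX$ gives

$$B-2M\le Q_{u'}\le B(X_{0u'}+X_{u'0})+2M\sigma_{u'}\le B(2-\sigma_{u'})+4M.$$

Hence $\sigma_{u'}\le1+6M/B<1+1/k$.

Call two customers *compatible* if their quantities sum to at most $\mathcal Q$. By (4), arcs are used only between compatible customers, and no two of the $u_i$ are compatible. Let $S$ be a nonempty set of customers $u_i$, and let $\Gamma$ be the set of customers $u'_j$ compatible with some member of $S$. Then

$$|S|\le\sum_{u\in S}\sigma_u\le\sum_{u'\in\Gamma}\sigma_{u'}<|\Gamma|+1.$$

By Hall's theorem, each period has a perfect matching of compatible pairs. So there are permutations $\pi$ and $\tau$ with

$$Q^1_{u'_j}\le B-x_{\pi(j)},\qquad Q^2_{u'_j}\le B-y_{\tau(j)}.$$

These two quantities sum to $2B-w_j$, and hence $x_{\pi(j)}+y_{\tau(j)}\le w_j$. Summing over $j$ shows that all these inequalities are equalities. ■
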